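# Learning Latent Bandits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender meets anonymous users for $H$ steps each, and each user is a hidden row of an unknown $K\times L$ matrix of click probabilities. We give an algorithm that learns the Bayesian click predictions along any given adaptive policy in time polynomial in $K$, $L$, $H$ and $1/\varepsilon$. It assumes no separation, conditioning or minimum weight. Its output is a simulator that, for all policies at once, either is accurate or abstains. As a result, every efficient agent that plans by posterior rollouts can be matched in polynomial time without knowing the model. The previous general guarantee for this problem is exponential in $\min\{K,H\}$ even in the number of samples. The same proof gives polynomial-time algorithms for latent MDPs with two episodes per context, for mixtures of product distributions sampled in pairs, and for hidden Markov models with well-conditioned emissions and arbitrary transitions.

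## 1 Introduction

We study recommendation when neither users nor items have features, and the learner must adapt to each user within one short session.

The manuscript *Stochastic Low-Rank Latent Bandits* (Anonymous) models this with a low-rank matrix of click-through rates. It describes the user as an unobserved context, presents items one after another, and allows an item to be repeated. Its algorithm, however, keeps one bandit per user, so it needs to know who has arrived. We treat the user as truly unobserved. Adaptation then depends on predicting the next click from the earlier clicks of the session.

Learning these predictions is a computational problem even when data are plentiful. For one fixed list of items, the clicks follow a mixture of $K$ product distributions. A polynomial-time algorithm for such mixtures would learn juntas of logarithmic size, which is a long-standing open problem (Appendix A.1).

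We show that repetition removes this barrier. Our algorithm has two layers. The first is a simulator that solves a least-squares problem along the current history and abstains if the fit is poor. The second repairs the simulator by splicing real clicks into simulated sessions, which turns the failed fits into new experiments. At most $O(KH\log(KLH/\varepsilon))$ repairs are ever needed, whichever policies are considered, and each takes polynomial time.

The result has two limits. The polynomial has large degree, about one hundred, and we have not optimized it. Also, we solve the learning problem and leave planning to any chosen planner. We do not claim to compute an optimal policy in polynomial time.

### 1.1 Notation and Learning Setting

Write $[n]=\{1,\dots,n\}$. An instance is a matrix $R\in[0,1]^{K\times L}$ and a distribution $w$ on its rows. Rows of weight zero are discarded. The learner knows $L$, the session length $H\ge2$, and an upper bound $K$ on the number of rows. Sessions are independent and run as follows:

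- a user $i\sim w$ arrives, and $i$ is never revealed;
- at each step $t\in[H]$ the learner shows an item $j_t\in[L]$, which may have been shown before;
- it observes a fresh click $y_t\sim\mathrm{Bernoulli}(R(i,j_t))$.

If the rank is fixed, our bounds do not depend on the number of users.

**Observation 1.** *If $R$ has rank $d$, then $K$ may be replaced by $\min\{K,\binom{H+d}{d}\}$.*

*Proof.* Write $R=UV^\top$. The probability of any session for user $i$ is a polynomial of degree at most $H$ in $U(i,:)\in\mathbb R^d$. By Carathéodory's theorem, some distribution on at most $\binom{H+d}{d}$ rows has the same moments as $w$ up to degree $H$. It gives the same law of sessions under every policy. ∎

Products of vectors in $\mathbb R^K$ are entrywise. We put $w(f)=\sum_iw_if(i)$, $\langle f,g\rangle=w(fg)$ and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm of a coefficient vector is $|c|$, and TV denotes total variation distance.

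A *letter* is a pair $z=(j,y)$. Let $x_{(j,1)}=R(:,j)$ and $x_{(j,0)}=\mathbf 1-R(:,j)$. For a *history* $\tau=(z_1,\dots,z_h)$, define
$$P(\tau)=w(x_{z_1}\cdots x_{z_h}),\qquad P(y\mid\tau,j)=P(\tau,(j,y))/P(\tau).$$
The second quantity is the Bayesian prediction. We set it to $1/2$ if $P(\tau)=0$.

A *policy* $\pi$ draws a random seed and chooses each item from the seed and the history. The law of its sessions is $P^\pi$. We use policies as black boxes that can be fed any clicks.

A *simulator* $Q$ is a deterministic algorithm. Given a history $\tau$ of length less than $H$, it either abstains or returns positive probabilities $Q(y\mid\tau,j)$. A session is *halted* at the first history where $Q$ abstains. A history is *live* if $Q$ abstains neither there nor at any prefix. We use three quantities:

- $Q^\pi$ is the law of the final history under this halting rule, with clicks drawn from $Q$;
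- $P_Q^\pi$ is its law under the same rule, with real clicks;
- $\mathrm{halt}(Q,\pi)$ is the probability of halting under $Q^\pi$. It can be estimated without any real user.

A *planner* is any procedure that takes a simulator $Q$ and returns a policy $\pi_Q$. It may ignore $Q$ and return a fixed policy. The goal is a simulator that is accurate until it abstains, and that rarely abstains on $\pi_Q$.

### 1.2 Related Works

In the latent bandits of Maillard and Mannor (2014), the row is revealed and only its cluster is hidden. The same holds in Lee et al. (2023) and Lu and Zhang (2026). Hong et al. (2020) hide the row but start from a given, possibly uncertain, reward model.

Our setting is the episodic latent bandit of Kwon et al. (2022), which is the closest work. They learn a near-optimal policy from $\mathrm{poly}(L)+\mathrm{poly}(K,H)^{\min\{K,H\}}$ sessions, and from polynomially many if the rows are separated and sessions are long. They first estimate second moments within sessions, as we do. They then fit a mixture by nonconvex moment matching or maximum likelihood. We never fit a mixture. For latent MDPs with one episode per context, exponential dependence on the number of contexts is unavoidable (Kwon et al., 2021).

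For a fixed list of items, the problem is density estimation for mixtures of product distributions. The algorithms of Feldman et al. (2008) and Chen and Moitra (2019) have running-time exponents $O(K^3)$ and $O(K^2)$. Rabani et al. (2014) use several samples from one component to recover the components of a mixture, which requires $2K-1$ samples per group in general.

Kakade et al. (2023) and Liu and Moitra (2024) learn low-rank sequence distributions from conditional queries, the latter in polynomial time with no further assumption. Such a query returns a continuation of any chosen history. Our learner cannot make these queries, and answering them is its task.

We borrow several ideas. Growing a basis from counterexamples goes back to Angluin (1987). Fitting coefficients along a whole sequence, and enlarging the basis when the fit fails, appears in the query algorithm of Golowich et al. (2025). Abstention and its optimistic use come from Li et al. (2008) and Brafman and Tennenholtz (2002). The determinant argument is standard in linear bandits (Abbasi-Yadkori et al., 2011). The new step is the repair from ordinary sessions, in Lemmas 3 and 4.

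## 2 Algorithm

Fix $\varepsilon,\delta\in(0,1)$ and set
$$M=\lceil100KLH/\varepsilon\rceil,\qquad N=\lceil49K\log_2M\rceil,$$
$$\xi=\rho=M^{-2},\quad\lambda=M^{-18},\quad C=3M^{11},\quad\mu=M^{-46},\quad\zeta=M^{-48}.$$
Since $M\ge200$,
$$HLN\le\tfrac12M\log_2M\le M^2/20.\tag{1}$$

**Tests.** A *test of length $k$* is a randomized procedure that shows a user at most $k$ items and outputs a number in $[-1,1]$. Its *response* $f\in[-1,1]^K$ lists the expected output for each user. We use the same symbol for a test and its response. For example, $x_z$ is a test of length one.

Suppose several tests have total length at most $H$. We can run them in turn on one user, with independent seeds, and multiply their outputs. This gives an unbiased estimate of $w(fg\cdots)$. It is here that items must be allowed to repeat.

**Pools.** Let $m=\lfloor H/2\rfloor$. Split the steps $1,\dots,H-1$ into the blocks $\{1,\dots,m\}$ and $\{m+1,\dots,H-1\}$. Let $I_t$ be the steps of the block of $t$ up to and including $t$, so $|I_t|\le m$. Put $t^-=0$ if $t$ opens a block, and $t^-=t-1$ otherwise.

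For each $t\in[H-1]$ the learner keeps a pool $\Psi_t$ of tests of length $|I_t|$, which is initially empty. The pool $\Psi_0$ holds only the constant test $\mathbf 1$. We also view $\Psi_t$ as the matrix whose columns are the responses.

The *table* holds estimates, with error at most $\zeta$ and rounded to multiples of $\zeta$, of

- $\langle f,g\rangle$ for each $t\in[H-1]$ and each unordered pair $f,g$ in $\Psi_t\cup\{x_z\psi:\psi\in\Psi_{t^-},\ z\text{ a letter}\}$, including $f=g$;
- $w(x_z\psi)$ for $\psi\in\Psi_h$ and $0\le h\le m$;
- $w(x_z\psi\psi')$ for $\psi\in\Psi_m$, $\psi'\in\Psi_h$ and $m<h<H$.

Each of these products fits in one session.

**The simulator.** Let $\tau=(z_1,\dots,z_h)$ with $h<H$, and suppose its proper prefixes are live. Then $q_t=Q(y_t\mid z_1,\dots,z_{t-1},j_t)$ is already defined for $t\le h$. Put $Q(\tau)=q_1\cdots q_h$ and
$$\ell_0=\mathbf 1,\qquad\ell_t=\prod_{u\in I_t}\frac{x_{z_u}}{q_u}=\frac{x_{z_t}\ell_{t^-}}{q_t}.\tag{2}$$
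These likelihood ratios are unknown, and we approximate $\ell_t$ by $\Psi_tc_t$. For $c=(c_0,\dots,c_h)$ with $c_t\in\mathbb R^{\Psi_t}$, define
$$r_t(c)=\Psi_tc_t-\frac{x_{z_t}\Psi_{t^-}c_{t^-}}{q_t},\qquad J(c,c')=\sum_{t=1}^h\langle r_t(c),r_t(c')\rangle+\lambda\,c\cdot c'.$$
Let $\hat J$ be this symmetric bilinear form with inner products read from the table. Let $c=c(\tau)$ minimize $\hat J(c,c)$ subject to $c_0=1$. All coefficients are refitted at every history.

The simulator abstains if $\hat J(c,c)>\rho^2$. Otherwise it sets
$$\hat\ell=\Psi_hc_h\ \text{ if }h\le m,\qquad\hat\ell=(\Psi_mc_m)(\Psi_hc_h)\ \text{ if }h>m.$$
For an item $j$, let $\hat v_y$ be the value of $w(x_{(j,y)}\hat\ell)$ computed from the table. Let $\tilde q$ be the positive part of $\hat v$, normalized to sum to one, or uniform if that part is zero. The prediction is
$$Q(y\mid\tau,j)=\xi+\xi\lfloor(1/\xi-2)\tilde q_y\rfloor,$$
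with the leftover mass given to $y=0$. It is at least $\max\{\xi,(1-2\xi)\tilde q_y\}$, so it is within $2\xi$ of $\tilde q$ in total variation.

**Splices.** Let $s\in[H-1]$. Let $\phi$ be a function of the final history, with values in $[-1,1]$, that vanishes on histories shorter than $s$. The *splice* $(\pi,Q,s,\phi)$ is the following test of length $|I_s|$. Run $\pi$, taking the clicks at the steps in $I_s$ from the real user and all other clicks from $Q$. Halt if $Q$ abstains. Output $\phi$ of the final history.

The *candidates* for $(\pi,Q)$ are the splices with
$$\phi(\tau)=\mathbb 1\{t\le|\tau|<H,\ z_t=z\}\,\Big(\frac{\xi}{q_t}\Big)^a\,\frac{c(\tau)[k]}{C}.\tag{3}$$
Here $t\in[H-1]$, $z$ is a letter, $a\in\{0,1,2\}$, $k$ is a coordinate of $c_t$ or $c_{t^-}$, and $s\in\{t,t^-\}\setminus\{0\}$. Lemma 1 shows that $|\phi|\le1$.

The *novelty* of a vector $g$ at level $s$ is
$$\nu_s(g)=\min_\beta\big\{\|g-\Psi_s\beta\|^2+\mu|\beta|^2\big\}.\tag{4}$$
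Its estimate $\hat\nu_s(g)$ is the same minimum, with all inner products estimated to within $\zeta$.

---

**repeat**

&emsp;// Build the simulator
&emsp;Estimate the table from fresh sessions, and let $Q$ be its simulator

&emsp;// Check it offline
&emsp;Obtain $\pi_Q$ from the planner
&emsp;Estimate $\mathrm{halt}(Q,\pi_Q)$ to within $\varepsilon$ by simulation
&emsp;**if** the estimate is at most $2\varepsilon$ **then return** $(Q,\pi_Q)$

&emsp;// Repair it
&emsp;Compute $\hat\nu_s(g)$ for every candidate $g$ for $(\pi_Q,Q)$, using fresh sessions
&emsp;Add one candidate with $\hat\nu_s(g)>3\mu$ to its pool $\Psi_s$

---

## 3 Analysis

**Theorem 1.** *For every instance and every planner, with probability at least $1-\delta$, the algorithm calls the planner at most $HN=O(KH\log(KLH/\varepsilon))$ times and returns $(Q,\pi_Q)$ such that*

*(a) $\mathrm{TV}(P_Q^\pi,Q^\pi)\le\varepsilon$ for every policy $\pi$;*

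*(b) $\mathrm{halt}(Q,\pi_Q)\le3\varepsilon$.*

*On the same event, the number of sessions, the running time and the time to evaluate $Q$ are polynomial in $K,L,H,1/\varepsilon$ and $\log(1/\delta)$. A call to the planner or to one of its policies counts as one step.*

In Lemmas 1 to 5 we assume that all estimates have their stated accuracy and that each pool has at most $N$ tests. Lemma 5 shows that the second condition is maintained.

**Lemma 1.** *For all $c,c'$ we have $|\hat J(c,c')-J(c,c')|\le M^{-42}|c||c'|$. The minimizer $c=c(\tau)$ is unique and satisfies*
$$\sum_t\|r_t(c)\|^2\le\hat J(c,c),\qquad|c|\le C,\qquad\hat J(c,c')=\hat J(c,c)\ \text{ whenever }c'_0=1.$$

*Proof.* The vector $r_t(c)$ is a combination of at most $2N$ tests from the table. Its coefficients have absolute sum at most $\sqrt{2N}|c|/\xi$. The error in the form is therefore at most $2HN\zeta\xi^{-2}|c||c'|\le M^{-42}|c||c'|$.

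It follows that $\hat J(c,c)\ge\sum_t\|r_t(c)\|^2+\frac\lambda2|c|^2$, so $\hat J$ is positive definite. At $(1,0,\dots,0)$ at most two residuals are nonzero, and $\hat J\le2\xi^{-2}+2\lambda\le4\xi^{-2}$. Hence the minimizer has $|c|^2\le8/(\lambda\xi^2)\le C^2$. The last claim is the optimality condition $\hat J(c,c'-c)=0$. ∎

We bound the simulation error and the number of repairs in turn.

### 3.1 Bounding the Simulation Error

**Lemma 2.** *For every policy $\pi$, $\mathrm{TV}(P_Q^\pi,Q^\pi)\le\varepsilon$.*

*Proof.* By conditioning on the seed, we may take $\pi$ deterministic. Let $\mathcal L_h$ be the set of live histories of length $h<H$ that are compatible with $\pi$. For every user $i$ and every $U\subseteq[h]$,
$$\sum_{\tau\in\mathcal L_h}Q(\tau)\prod_{u\in U}\frac{x_{z_u}(i)}{q_u}\le1.\tag{5}$$
Indeed, the left side is the probability of reaching $\mathcal L_h$ when user $i$ supplies the clicks in $U$ and $Q$ supplies the others.

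Fix $\tau\in\mathcal L_h$ and let $c=c(\tau)$. Lemma 1 gives $\|r_t(c)\|\le\rho$, so $|r_t(c)(i)|\le\rho_i:=\rho/\sqrt{w_i}$. By (2),
$$\Psi_tc_t-\ell_t=r_t(c)+\frac{x_{z_t}}{q_t}\big(\Psi_{t^-}c_{t^-}-\ell_{t^-}\big).$$
Unrolling this within the block gives
$$|\Psi_tc_t-\ell_t|(i)\le\rho_iW_t(i),\qquad W_t=\sum_{s\in I_t}\ \prod_{u=s+1}^t\frac{x_{z_u}}{q_u}.$$
The coefficients depend on all of $\tau$, but this bound does not involve them.

Let $\ell=\prod_{u\le h}x_{z_u}/q_u$. If $h>m$, then $\ell=\ell_m\ell_h$ and
$$|\hat\ell-\ell|(i)\le\rho_i\,(W_m\ell_h+\ell_mW_h)(i)+\rho_i^2\,(W_mW_h)(i).$$
The first bracket is a sum of at most $H$ products of the form in (5), and the second is a sum of at most $H^2$. If $h\le m$, the bound is just $\rho_iW_h(i)$, with $W_0=0$. In both cases,
$$\sum_{\tau\in\mathcal L_h}Q(\tau)\,w(|\hat\ell-\ell|)\le\sum_iw_i(H\rho_i+H^2\rho_i^2)\le\sqrt KH\rho+KH^2\rho^2.\tag{6}$$

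Let $j=\pi(\tau)$ and $v_y=w(x_{(j,y)}\ell)=P(\tau,(j,y))/Q(\tau)$. Put $Z=v_0+v_1=P(\tau)/Q(\tau)$. The accuracy of the table gives
$$\Delta(\tau):=\|\hat v-v\|_1\le w(|\hat\ell-\ell|)+2\zeta NC^2.$$
With $\hat v^+$ the positive part of $\hat v$,
$$\|Z\tilde q-v\|_1\le\big|Z-\|\hat v^+\|_1\big|+\|\hat v^+-v\|_1\le2\Delta(\tau).$$
Therefore
$$P(\tau)\,\mathrm{TV}\big(P(\cdot\mid\tau,j),Q(\cdot\mid\tau,j)\big)\le Q(\tau)\Delta(\tau)+2\xi P(\tau).$$
Couple the real and simulated sessions one click at a time. Summing over $h$ and $\tau\in\mathcal L_h$, and using (6), we obtain
$$\mathrm{TV}(P_Q^\pi,Q^\pi)\le H\big(\sqrt KH\rho+KH^2\rho^2+2\zeta NC^2+2\xi\big)\le\varepsilon.\qquad∎$$

### 3.2 Bounding the Number of Repairs

In this subsection $\mathbb E$ is the expectation over the final history under $Q^\pi$. We set $\ell_s=0$ on histories shorter than $s$.

**Lemma 3.** *The response of the splice $(\pi,Q,s,\phi)$ is exactly $\mathbb E[\phi\,\ell_s]$. Moreover, $\mathbb E\|\ell_s\|\le K$.*

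*Proof.* Consider a final history $\tau$ with $|\tau|\ge s$. Its probability in the splice with user $i$ is obtained from $Q^\pi(\tau)$ by replacing $q_u$ with $x_{z_u}(i)$ for $u\in I_s$. This gives $Q^\pi(\tau)\ell_s(i)$ and proves the first claim.

For a unit vector $f$, take $\phi=\mathrm{sign}\langle f,\ell_s\rangle$. Responses have norm at most one, so
$$\mathbb E|\langle f,\ell_s\rangle|=\langle f,\mathbb E[\phi\ell_s]\rangle\le1.$$
Summing over an orthonormal basis proves the second claim. ∎

The identity is exact because $\ell_s$ is normalized by the simulator's own probabilities. Errors of the current simulator therefore do not carry over to the next one.

**Lemma 4.** *If $\mathrm{halt}(Q,\pi)\ge\varepsilon$, then some candidate $g$ for $(\pi,Q)$ has $\nu_s(g)>4\mu$ at its level $s$.*

*Proof.* Let $\beta_s(g)$ be the minimizer in (4), and let $e_s(g)=g-\Psi_s\beta_s(g)$. Both are linear in $g$. Comparison with $\beta=0$ gives $|\beta_s(g)|\le\|g\|/\sqrt\mu$.

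Suppose that every candidate has novelty at most $4\mu$. Then every candidate satisfies
$$|\beta_s(g)|\le2,\qquad\|e_s(g)\|\le2\sqrt\mu.\tag{7}$$

Let $F$ be the event of halting. On $F$, let $\tau$ be the final history, $h=|\tau|$ and $c=c(\tau)$. Define $c'_0=1$ and $c'_t=\beta_t(\ell_t)$ for $t\in[h]$, and put $e_0\equiv0$. The vectors $\ell_t$ satisfy (2) exactly, so
$$r_t(c')=\frac{x_{z_t}e_{t^-}(\ell_{t^-})}{q_t}-e_t(\ell_t).$$
Since $Q$ abstains at $\tau$, Lemma 1 gives
$$\rho^2<\hat J(c,c)=\hat J(c,c')\le\underbrace{\sum_{t\le h}\langle r_t(c),r_t(c')\rangle}_{S_1}+\underbrace{\lambda\,c\cdot c'}_{S_2}+\underbrace{M^{-42}C|c'|}_{S_3}.\tag{8}$$
We bound the expectation of each term on $F$.

*First term.* Split according to the letter $z_t=z$, and expand $r_t(c)$ in the coordinates of $c_t$ and $c_{t^-}$. This writes $\mathbb 1_FS_1$ as a sum of at most $H\cdot2L\cdot2N\cdot2$ terms of the form
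$$\pm\,\mathbb 1\{t\le|\tau|<H,\ z_t=z\}\;q_t^{-a}\,c[k]\;\langle f,De_s(\ell_s)\rangle.$$
Here $a\in\{0,1,2\}$ and $f$ is a fixed response. Either $s=t$ and $D$ is the identity, or $s=t^-\ne0$ and $D$ is multiplication by $x_z$. In both cases $D$ has operator norm at most one.

The scalar factor is $\pm C\xi^{-a}\phi$, with $\phi$ as in (3). By linearity of $e_s$ and Lemma 3, the expectation of the term is $\pm C\xi^{-a}\langle f,De_s(g)\rangle$ for a candidate $g$. By (7) and (1),
$$\mathbb E[\mathbb 1_FS_1]\le16HLN\,C\xi^{-2}\sqrt\mu\le3M^{-6}.$$

*Second term.* For a coordinate $k$ of $c_t$ with $t\ge1$, the same argument with $a=0$ gives
$$\mathbb E\big[\mathbb 1\{t\le|\tau|<H,\ z_t=z\}\,c[k]\,\beta_t(\ell_t)[k]\big]=C\,\beta_t(g)[k]\le2C.$$
Summing over $t,z,k$ and adding $c_0c'_0=1$,
$$\mathbb E[\mathbb 1_FS_2]\le\lambda(1+4HLNC)\le\lambda CM^2=3M^{-5}.$$

*Third term.* By Lemma 3, $\mathbb E[\mathbb 1_F|c'|]\le1+HK/\sqrt\mu\le M^{24}$. Hence $\mathbb E[\mathbb 1_FS_3]\le3M^{-7}$.

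Taking expectations in (8) now gives $M^{-4}\,\mathrm{halt}(Q,\pi)\le9M^{-5}$. Thus $\mathrm{halt}(Q,\pi)\le9/M<\varepsilon$, a contradiction. ∎

**Lemma 5.** *Every repair finds a candidate to add, and no pool reaches size $N$.*

*Proof.* Estimation changes the objective in (4) by at most
$$\zeta(1+\|\beta\|_1)^2\le\zeta(N+1)(1+|\beta|^2)\le\tfrac\mu8(1+|\beta|^2).$$
Therefore $\frac78\nu_s-\frac\mu8\le\hat\nu_s\le\frac98\nu_s+\frac\mu8$. A repair occurs only if $\mathrm{halt}(Q,\pi_Q)>\varepsilon$. By Lemma 4, some candidate then has $\hat\nu_s>3\mu$. Any such candidate has $\nu_s>\mu$.

Let $\Sigma_s=I+\mu^{-1}\sum_{\psi\in\Psi_s}\psi\langle\psi,\cdot\rangle$. Solving (4) gives $\nu_s(g)=\langle g,\Sigma_s^{-1}g\rangle$. Adding $g$ to the pool thus multiplies $\det\Sigma_s$ by $1+\nu_s(g)/\mu>2$. A pool of size $N$ would give
$$2^N\le\det\Sigma_s\le(1+N/\mu)^K\le M^{48K},$$
which contradicts the choice of $N$. ∎

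*Proof of Theorem 1.* While the estimates are accurate, Lemma 5 limits the run to $HN$ rounds. A round has at most $11HL^2N^2$ table entries. It has at most $24HLN$ candidates, each needing at most $N+1$ further inner products. By (1), at most $M^6$ quantities are estimated from real sessions in total.

Each quantity is fixed before its sessions are drawn. By Hoeffding's inequality and a union bound, $O(\zeta^{-2}\log(M/\delta))$ sessions per quantity and $O(\varepsilon^{-2}\log(M/\delta))$ simulations per round make all estimates accurate with probability $1-\delta$. The total is $O(M^{102}\log(M/\delta))$ sessions. Part (a) is Lemma 2, and part (b) follows from the stopping rule.

It remains to bound the time. Evaluating a simulator means solving at most $H$ linear systems of dimension at most $HN$. Table entries are multiples of $\zeta$ and each $q_t$ is a multiple of $\xi$, so these systems have polynomial bit size. A simulator reads only its own table, and never runs a test or an earlier simulator. Running a test therefore takes $O(H)$ calls to one stored policy and one stored simulator. Each novelty estimate is one more linear system. ∎

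## 4 Applications

Let $\bar Q$ follow $Q$ and use fair coins from the first abstention on. Coupling the halted sessions by Theorem 1(a) gives, for every policy,
$$\mathrm{TV}(P^\pi,\bar Q^\pi)\le\varepsilon+\mathrm{halt}(Q,\pi).\tag{9}$$
The learner can therefore certify its accuracy on a new policy offline. For $\pi=\pi_Q$, the right side is at most $4\varepsilon$.

Any two laws $p,q$ of a pair $(X,Y)$ satisfy $\mathbb E_q\mathrm{TV}(p(\cdot\mid X),q(\cdot\mid X))\le2\,\mathrm{TV}(p,q)$, by the triangle inequality. Writing $\tau_h$ for the first $h$ letters, we get
$$\mathrm{err}(\pi):=\mathbb E_{\bar Q^\pi}\sum_{h<H}\big|P(1\mid\tau_h,j_{h+1})-\bar Q(1\mid\tau_h,j_{h+1})\big|\le2H\,\mathrm{TV}(P^\pi,\bar Q^\pi).\tag{10}$$
The same bound holds for the expectation under $P^\pi$. The corollaries below hold with probability $1-\delta$.

**Corollary 1 (Prediction).** *Given any polynomial-time policy $\pi$, one can learn in polynomial time an efficiently computable $\bar Q$ with $\mathrm{TV}(P^\pi,\bar Q^\pi)\le\varepsilon$. Over a real session of $\pi$, its predictions differ from the Bayesian ones by at most $\varepsilon$ in expected total absolute error.*

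*Proof.* Use the planner that always returns $\pi$, with accuracy $\varepsilon/(8H)$, and apply (9) and (10). ∎

A *rollout agent* may request up to $b$ rollouts during a session, one at a time. A rollout at history $\tau$ draws a fresh hidden user from the true posterior given $\tau$. The agent plays the remaining steps against that user and observes the clicks. This class includes Monte Carlo versions of Bayes-greedy and lookahead policies, and Bayes-adaptive tree search (Guez et al., 2012). Implementing such rollouts ordinarily uses knowledge of $R$ and $w$.

**Corollary 2 (Matching an informed agent).** *For every polynomial-time rollout agent, one can learn in polynomial time a polynomial-time policy whose sessions are within $\varepsilon$ of the agent's in total variation.*

*Proof.* Given $Q$, let $\pi_0$ be the agent with its rollouts drawn from $\bar Q$. For $k\in[b]$, let $\pi_k$ follow $\pi_0$ until the $k$-th rollout is requested, and then play the rest of the session as it would play that rollout. The planner returns the uniform mixture $\pi_Q$ of $\pi_0,\dots,\pi_b$. Run the algorithm with accuracy $\varepsilon'=\varepsilon/(16H(b+1))$ and output $\pi_0$.

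Compare three experiments. In the first, every click, real or in a rollout, is drawn from $P$ given its own history. This is the informed agent. In the second, real clicks use $P$ and rollouts use $\bar Q$. This is $\pi_0$ with real users. In the third, all clicks use $\bar Q$.

In the third experiment, the $k$-th rollout together with its prefix is generated as a session of $\pi_k$ under $\bar Q$. Coupling click by click, each of the first two experiments differs from the third with probability at most
$$\sum_{k=0}^b\mathrm{err}(\pi_k)=(b+1)\,\mathrm{err}(\pi_Q)\le8H(b+1)\varepsilon'=\varepsilon/2.\qquad∎$$

Learning first and then committing gives an efficient algorithm with regret $\mathrm{poly}(K,L,H,b)\,n^{1-c}$ against the informed agent over $n$ sessions, for an absolute constant $c>0$.

Finally, give each complete session a known reward in $[0,1]$, such as its fraction of clicks. Let $V(\pi)$ be the true expected reward. Let $\tilde V_Q(\pi)$ be the expected reward under $Q^\pi$ when halted sessions are paid $1$.

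**Corollary 3 (Learning reduces to planning).** *Let $\Pi$ be any class of policies and $\alpha\in(0,1]$. If the planner satisfies $\tilde V_Q(\pi_Q)\ge\alpha\sup_{\pi\in\Pi}\tilde V_Q(\pi)-\eta$, then the returned policy satisfies*
$$V(\pi_Q)\ge\alpha\sup_{\pi\in\Pi}V(\pi)-\eta-5\varepsilon.$$

*Proof.* Theorem 1(a) gives $V(\pi)\le\tilde V_Q(\pi)+\varepsilon$ for every $\pi$. Parts (a) and (b) give $V(\pi_Q)\ge\tilde V_Q(\pi_Q)-4\varepsilon$. ∎

Planning uses no sessions. Taking exhaustive search as the planner thus also removes the exponential term from the sample bound of Kwon et al. (2022) for Bernoulli rewards.

## 5 Conclusions and Future Direction

When items can be repeated, the predictions of a latent bandit can be learned in polynomial time, even if its rows cannot be identified. Two questions remain open. The first is to reduce the degree of the polynomial to a practical value. The second is whether one can build, in polynomial time, a single simulator that rarely abstains under every policy. By Theorem 1, it would suffice to find a policy that approximately maximizes the probability of halting.

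## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2).

Anonymous. Stochastic low-rank latent bandits. Manuscript.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Brafman, R. and Tennenholtz, M. (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3.

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*.

Feldman, J., O'Donnell, R., and Servedio, R. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5).

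Golowich, N., Liu, A., and Shetty, A. (2025). Provably learning from modern language models via low logit rank. Preprint.

Golowich, N., Moitra, A., and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. In *NeurIPS*.

Guez, A., Silver, D., and Dayan, P. (2012). Efficient Bayes-adaptive reinforcement learning using sample-based search. In *NeurIPS*.

Hong, J., Kveton, B., Zaheer, M., Chow, Y., Ahmed, A., and Boutilier, C. (2020). Latent bandits revisited. arXiv:2006.08714.

Hsu, D., Kakade, S., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *JCSS*, 78(5).

Kakade, S., Krishnamurthy, A., Mahajan, G., and Zhang, C. (2023). Learning hidden Markov models using conditional samples. In *COLT*.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2021). RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.

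Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2022). Tractable optimality in episodic latent MABs. arXiv:2210.03528.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023). Context-lumpable stochastic bandits. arXiv:2306.13053.

Li, L., Littman, M., and Walsh, T. (2008). Knows what it knows: a framework for self-aware learning. In *ICML*.

Liu, A. and Moitra, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.

Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Maillard, O.-A. and Mannor, S. (2014). Latent bandits. In *ICML*.

Mossel, E. and Roch, S. (2005). Learning nonsingular phylogenies and hidden Markov models. In *STOC*.

Rabani, Y., Schulman, L., and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*.

## A The Role of Repetition

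### A.1 Lower bound discussion

The following reduction is in the spirit of Feldman et al. (2008). Let $f$ be a Boolean function of $L-1$ bits that depends on only $k$ of them. Create one user for each assignment of those $k$ bits, with equal weights, so $K=2^k$. A relevant item is clicked exactly when its bit is one. Every other item in $[L-1]$ is clicked with probability $1/2$, and item $L$ is clicked exactly when $f=1$.

Take $H=L$. Any session without repeated items can be generated from one uniformly random labelled example of $f$. An accurate predictor for the policy that shows $1,\dots,L$ in order predicts $f$.

So Corollary 1 without repetition would learn $O(\log L)$-juntas in polynomial time. No such algorithm is known, and none exists in the statistical query model, since the class contains all parities of $k$ bits (Blum et al., 1994).

### A.2 The algorithm beyond bandits

Repetition served only to measure inner products, and other models allow this too. Consider a controlled hidden Markov model with $K$ states, $L$ actions, outcome set $\mathcal Y$ and initial law $p_0$. Let $A_{t,(j,y)}(i',i)$ be the probability that action $j$, taken at step $t$ in state $i$, gives outcome $y$ and next state $i'$.

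A *level-$t$ test* plays the first $t$ steps and outputs $\phi\in[-1,1]$. Its response is now
$$f(i)=\mathbb E\big[\phi\,\mathbb 1\{\text{the state after step }t\text{ is }i\}\big].$$

**Assumption 1.** *There are a known $\kappa\ge1$ and inner products $\langle\cdot,\cdot\rangle_t$ on $\mathbb R^K$, for $t\in[H-1]$, such that*

*(i) by running any two level-$t$ tests once each, the learner can efficiently sample a variable in $[-1,1]$ with mean $\langle f,g\rangle_t$;*

*(ii) $\|v\|_1\le\kappa\|v\|_{(t)}$ for all $v$, where $\|v\|_{(t)}^2=\langle v,v\rangle_t$;*

*(iii) $\|A_{t,z}v\|_{(t)}\le\kappa\|v\|_{(t-1)}$ for all $v$, all $z$ and $2\le t<H$.*

**Theorem 2.** *Under Assumption 1, Theorem 1 and Corollaries 1 to 3 hold, with bounds that are also polynomial in $|\mathcal Y|$ and $\kappa$. Prediction errors are measured in total variation.*

*Proof.* Take $M=\lceil100\kappa KL|\mathcal Y|H/\varepsilon\rceil$, so that (1) holds with $L|\mathcal Y|$ in place of $L$. Change the algorithm as follows.

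- Use a single block, so $t^-=t-1$, and use $\langle\cdot,\cdot\rangle_t$ at level $t$.
- Replace $\mathbf 1$ by $p_0$, and multiplication by $x_{z_t}$ by the matrix $A_{t,z_t}$. The vector $A_{t,(j,y)}\psi$ is the response of the test that runs $\psi$, plays $j$, and multiplies its output by the indicator of $y$.
- Let $\hat v_y$ estimate $\mathbf 1^\top A_{h+1,(j,y)}\Psi_hc_h$. Each table entry needed for this is the mean output of one test.
- In the rounding, replace $2$ by $|\mathcal Y|$.

By (i), responses have norm at most one. Lemmas 1, 3 and 5 then hold with the same proofs. In Lemma 3, $Q^\pi(\tau)\ell_s(i)$ is now the joint probability of the final history $\tau$ and of real state $i$ after step $s$.

In Lemma 4, the operator $D$ has norm at most $\kappa\le M$ by (iii). The first bound becomes $3M^{-5}$, and the total is still at most $9M^{-5}$.

For Lemma 2, write $B_u=A_{u,z_u}/q_u$. On a live history,
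$$\Psi_hc_h-\ell_h=\sum_{s\le h}B_h\cdots B_{s+1}\,r_s(c).$$
By (ii), every entry of $r_s(c)$ has absolute value at most $\kappa\rho$. For each state $i$, with unit vector $\mathbf e_i$,
$$\sum_{\tau\in\mathcal L_h}Q(\tau)\,\mathbf 1^\top B_h\cdots B_{s+1}\mathbf e_i\le1.$$
This sum is the probability of reaching $\mathcal L_h$ when $Q$ supplies the first $s$ outcomes and the true model continues from state $i$. The matrices $B_u$ are nonnegative, so
$$\sum_{\tau\in\mathcal L_h}Q(\tau)\,\|\Psi_hc_h-\ell_h\|_1\le HK\kappa\rho.$$
Since $\sum_yA_{h+1,(j,y)}$ is column-stochastic, $\Delta(\tau)\le\|\Psi_hc_h-\ell_h\|_1+|\mathcal Y|\zeta NC$. The coupling in Lemma 2 then gives error at most
$$H\big(HK\kappa\rho+|\mathcal Y|\zeta NC+|\mathcal Y|\xi\big)\le\varepsilon.$$
The remaining proofs are unchanged. ∎

**Corollary 4.**

*(a) Theorem 2 applies, with $\kappa=\sqrt S$, to every latent MDP with $S$ observed states in which the learner may play two episodes under the same hidden context.*

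*(b) Any mixture of $K$ product distributions or Markov chains on $\mathcal Y^H$ can be learned to total variation $\varepsilon$ in time $\mathrm{poly}(K,|\mathcal Y|,H,1/\varepsilon,\log(1/\delta))$ from independent pairs of samples that share a component.*

*(c) Suppose the emission matrix $O$ of a $K$-state hidden Markov model satisfies $\|Ov\|_1\ge\gamma\|v\|_1$ for all $v$. Then the law of its first $H$ symbols can be learned to total variation $\varepsilon$ from ordinary independent samples, in time $\mathrm{poly}(K,|\mathcal Y|,H,1/\gamma,1/\varepsilon,\log(1/\delta))$.*

*In (b) and (c), the learned distribution can be sampled and evaluated in polynomial time.*

*Proof.* (a) The hidden state is a pair $(i,s)$ of a context and an observed state. An outcome consists of a reward from a finite set and the next observed state. Use
$$\langle f,g\rangle_t=\sum_{i,s}f(i,s)g(i,s)/w_i.$$
Run one test in each episode, and multiply the outputs by the indicator that the two observed states after step $t$ agree. This gives (i). Conditions (ii) and (iii) follow from the Cauchy–Schwarz inequality, the latter because $A_{t,z}$ preserves $i$, has entries in $[0,1]$, and leads to a single observed state.

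(b) Apply (a) and Corollary 1 with one action. The observed state is the last symbol, or a start symbol. A test only reads a prefix of its sample, so passive pairs suffice.

(c) Let the state after step $t$ be the one that emits symbol $t+1$, and use $\langle f,g\rangle_t=(Of)\cdot(Og)$. Run the tests on two independent sequences, and multiply the outputs by the indicator that their next symbols agree. This gives (i). Condition (ii) holds with $\kappa=\sqrt{|\mathcal Y|}/\gamma$. For (iii),
$$\|A_{t,z}v\|_{(t)}\le\|A_{t,z}v\|_1\le\|v\|_1\le\kappa\|v\|_{(t-1)}.\qquad∎$$

Part (c) assumes nothing about the transitions. The spectral algorithms of Mossel and Roch (2005) and Hsu et al. (2012) also require them to be nonsingular. Under a condition on the emissions alone, the short-memory method of Golowich et al. (2022), which also solves the planning problem, takes quasi-polynomial time for constant $\gamma$.
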